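# AllLeaves: Tree-Based State Generalization without a Splitting Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper strengthens the convergence theorem for the TTree algorithm of Uther and Veloso. That theorem says that a tree whose trajectory values are constant on each leaf yields an optimal policy. It assumes sufficient samples and a perfect test for splitting leaves. We let the values vary by $\varepsilon$ and remove both assumptions: the tree only has to exist. With effective horizon $H$, the tree's own policy loses at most $2\varepsilon H$. Without the tree, the AllLeaves algorithm loses $O(\varepsilon H^3)$ from all start states at once, and $O(\varepsilon H^2)$ from a given start distribution. Its sample cost is nearly quadratic in the inverse volume of the smallest leaf and polylogarithmic in the number of state dimensions. At quasi-polynomial cost it recovers $2\varepsilon H$ from a given start distribution. We prove that the exponents 3 and 2, the constant 2, and the quasi-polynomial cost are all necessary.

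## 1 Introduction

A Semi-Markov Decision Process (SMDP) [1] described by many state dimensions has too many states to enumerate. A long-standing response is to group the states with a decision tree that is grown from data, *e.g.* [2–5]. TTree [4] evaluates a leaf by repeating an action until the agent leaves that leaf. Its main theorem [4, Theorem 1] states that if the resulting values are constant across every leaf for every action, then the optimal abstract policy is optimal in the base SMDP. The analysis assumes an ideal splitting test, and gives neither a sample bound nor a guarantee for values that are only nearly constant.

Quantitative results on abstraction fall into two groups. In the first, the *partition is given*. Losses of order $\varepsilon H^2$ are classical [6], order $\varepsilon H$ is attainable with suitable weights or with optimism [7, 8], and there are extensions to other similarity measures and to temporal abstraction [9, 10]. In the second, the partition or value function is learned, but the *dynamics are restricted*. Xie and Jiang [11] lose $O(\sqrt{C}\,\varepsilon H^2)$, where $C$ bounds the ratio of transition probabilities to the data distribution. Mhammedi, Foster and Rakhlin [12] need bounded coverability. Golowich, Moitra and Rohatgi [13] handle an unknown decision tree, even without a simulator, but its leaves must be the latent states of a Block MDP.

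In this paper the tree is unknown and the dynamics are unrestricted. We determine how much reward must then be lost. Table 1 summarizes the results.

**Table 1.** Main results. $1/K$ is the volume of the smallest leaf and $M$ is the sum of the sizes of the state dimensions. An additive error $\eta$, and query factors polynomial in $H$, $1/\eta$, the number of actions and logarithms, are omitted.

| Start states | Queries | Loss (Theorem 1) | Lower bound (Theorem 2) |
|---|---|---|---|
| All | ideal tree supplied | $2\varepsilon H$ | the constant 2 is sharp |
| All | $K^2$ | $4\varepsilon H^3$ | $\varepsilon H^3/32$, unless a constant fraction of the states is queried |
| Given distribution | $K^2$ | $4\varepsilon H^2$ | any smaller power of $H$ needs $M^{\Omega(\log K)}$ queries |
| Given distribution | $M^{O(\log K)}$ | $2\varepsilon H$ | any smaller constant needs exponentially many queries |

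## 2 AllLeaves

AllLeaves takes a generative model and a promise that some tree nearly satisfies the TTree stopping condition. It does not try to identify that tree. Samples cannot confirm that a value is constant across an exponentially large leaf, and Section 6 shows that the few states they miss can be the ones that matter.

Instead, the algorithm stores values for every region that *could* be a leaf. These regions overlap, and the true leaves are among them. The stored values are combined in ways that limit the harm done by the other regions.

## 3 Definitions

The state space is $\mathcal S=\mathcal S^1\times\dots\times\mathcal S^n$, where each factor is finite with at least two elements. Let $M=\sum_i|\mathcal S^i|$. A *query* to the generative model supplies a state and an action. It returns an independent sample of the next state $s'$, the time taken $t\ge 0$, and a reward $r\in[-1,1]$. The discount factor is $\gamma$. We are given $\beta<1$ with $\mathbb E[\gamma^t]\le\beta$ for all states and actions, and we set $H=1/(1-\beta)$. Note that $1+\beta H=H$. In an MDP, $\beta=\gamma$.

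As in [4], an *abstract action* is a possibly stochastic base policy. The set $\bar{\mathcal A}$ of abstract actions has size $A$ and includes the constant policy for each base action. A map $\pi:\mathcal S\to\bar{\mathcal A}$ defines a base policy, and the best such map attains the base optimal value $V^*$. The *loss* of $\pi$ at $s$ is $V^*(s)-V^\pi(s)$.

For one step of $\bar a$ from $s$, let $R(s,\bar a)$ be the expected reward, and let $D_{s,\bar a}(s')=\mathbb E[\gamma^t\mathbf 1\{\text{the next state is }s'\}]$. For $W:\mathcal S\to\mathbb R$ define

$$Q_W(s,\bar a)=R(s,\bar a)+\sum_{s'}D_{s,\bar a}(s')W(s'),\qquad BW(s)=\max_{\bar a}Q_W(s,\bar a).$$

All norms are maximum norms. We have $\|Q_W-Q_{W'}\|\le\beta\|W-W'\|$, and $\|W\|\le H$ implies $\|Q_W\|\le H$.

A *cube* is a set $C$ obtained by fixing some dimensions, and its *index* is $|\mathcal S|/|C|$. Each internal node of a tree tests one dimension and has a child for each of its values, so the leaves are cubes. The *resolution* of a tree is the largest index of a leaf. For binary dimensions this is $2^{\text{depth}}$.

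Fix $K\ge2$ and let $\mathcal C$ be the set of cubes of index at most $K$. Such a cube fixes at most $\log_2K$ dimensions, so $|\mathcal C|\le(M+1)^{\log_2K}$. A tree of resolution at most $K$ has at most $K$ leaves, all in $\mathcal C$.

## 4 The AllLeaves Algorithm

We first state the promise precisely. We then outline the algorithm, give its details, and relate it to earlier methods.

### 4.1 Defining Uniform Trees

Fix a tree and write $\bar s$ for the leaf containing $s$. For $f$ constant on leaves, let $T_f$ be the value of repeating an abstract action until the leaf is left and then receiving $f$:

$$T_f(s,\bar a)=R(s,\bar a)+\sum_{s'\in\bar s}D_{s,\bar a}(s')T_f(s',\bar a)+\sum_{s'\notin\bar s}D_{s,\bar a}(s')f(s').\tag{1}$$

Since $\sum_{s'} D_{s,\bar a}(s')\le\beta$, this equation has a unique solution. Moreover $\|T_f-T_{f'}\|\le\beta\|f-f'\|$, and $\|f\|\le H$ implies $\|T_f\|\le H$. Hence

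$$\Gamma f(s)=\max_{\bar a}\frac1{|\bar s|}\sum_{x\in\bar s}T_f(x,\bar a)$$

is a $\beta$-contraction whose fixed point $\bar V$ satisfies $\|\bar V\|\le H$. This is the value function of TTree's abstract SMDP [4, equations 22–27].

Put $\tilde T=T_{\bar V}$, and let $\bar Q(\bar s,\bar a)$ be the mean of $\tilde T(\cdot,\bar a)$ over $\bar s$. An *optimal abstract policy* $\bar\pi$ selects one maximizer of $\bar Q(\bar s,\cdot)$ in each leaf. We call the tree *$\varepsilon$-uniform* if

$$|\tilde T(s,\bar a)-\tilde T(s',\bar a)|\le\varepsilon\quad\text{for all }\bar a\text{ and all }s,s'\text{ in a common leaf.}$$

The hypothesis of [4, Theorem 1] is that the tree is $0$-uniform.

### 4.2 An Overview of the Algorithm

AllLeaves has three modes. Each returns a policy that can be executed without the generative model.

*Sweep* performs value iteration on a random set $X$ of states. It extends values $y:X\to\mathbb R$ to all states by

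$$\operatorname{Ext}y\,(s)=\max_{C\in\mathcal C:\ s\in C}\ \min_{x\in X\cap C}y(x).\tag{2}$$

The other modes can also sample a start distribution $\mu$. They work with *rules*, which are pairs $(C,\bar a)\in\mathcal C\times\bar{\mathcal A}$. A rule *applies* at the states of $C$. Both modes simulate their current policy, look for a state where it does worse than predicted, and correct the rules that apply there. *Vote* keeps the value function found by Sweep and reweights the rules. *Descend* gives every rule an optimistic value and lowers it when it is contradicted.

### 4.3 The Algorithm in Detail

The inputs are $K$, $\beta$, an accuracy $\eta\in(0,1)$ and a failure probability $\delta\in(0,1)$. Vote also takes $\varepsilon$. The constants are listed in Table 2. An *estimate* $\hat Q_W(s,\bar a)$ is the mean of $r+\gamma^tW(s')$ over $N_t$ fresh queries, clipped to $[-H,H]$. Ties are broken in a fixed order.

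**Table 2.** Constants in the AllLeaves algorithm

| Constant | Definition |
|---|---|
| $\alpha$ | $\eta/(13H^3)$, the accuracy of an estimate |
| $\kappa$ | $(\varepsilon+2\alpha)H$ |
| $N$ | $\lceil H\ln(1/\alpha)\rceil$, so that $\beta^N\le\alpha$ |
| $N_x$ | $\lceil K^2\ln(4\lvert\mathcal C\rvert^2/\delta)\rceil$, the number of sampled states |
| $L$ | $\lfloor2KA\ln(A\lvert\mathcal C\rvert)\rfloor+1$ in Sweep and Vote; $\lfloor2HA\lvert\mathcal C\rvert/\alpha\rfloor+1$ in Descend |
| $J$ | $\lceil\alpha^{-1}\ln(4L/\delta)\rceil$, the trajectories per check |
| $E$ | $(N+1)AN_x+LJN$, a bound on the number of estimates |
| $N_t$ | $\lceil8H^2\alpha^{-2}\ln(8E/\delta)\rceil$ |

**Procedure 1** Sweep

1. Draw $X$ as $N_x$ independent uniform states. Abort if some cube of $\mathcal C$ misses $X$.
2. Set $V_0=0$. For $k=0,\dots,N-1$, set $V_{k+1}=\operatorname{Ext}y_k$, where $y_k(x)=\max_{\bar a}\hat Q_{V_k}(x,\bar a)$ for $x\in X$.
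3. Set $V=V_N$, and $q_{\bar a}=\operatorname{Ext}\hat Q_V(\cdot,\bar a)$ for each $\bar a$.
4. Return $V$ and the policy $\pi(s)=\arg\max_{\bar a}q_{\bar a}(s)$.

**Procedure 2** Check$(\pi,W,\sigma)$

1. Sample $J$ trajectories $s_0,\dots,s_{N-1}$ of $\pi$, with $s_0\sim\mu$.
2. If a visited state $s$ has $W(s)-\sigma-\hat Q_W(s,\pi(s))>2\alpha$, *report* one such state. Otherwise *accept*.

**Procedure 3** Vote

1. Obtain $V$ from Sweep. Give every rule weight 1.
2. Repeat at most $L$ times:
   - Let $\pi(s)$ be the abstract action with the greatest total weight among the rules applying at $s$.
   - Call Check$(\pi,V,2\kappa)$. If it accepts, return $\pi$.
   - If it reports $s$, consider the rules applying at $s$. Give weight 0 to those with action $\pi(s)$, and multiply the weights of the others by $1+1/A$.

**Procedure 4** Descend

1. Give every rule the value $H$.
2. Repeat at most $L$ times:
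   - Let $W(s)$ and $\pi(s)$ be the value and action of the highest valued rule applying at $s$.
   - Call Check$(\pi,W,0)$. If it accepts, return $\pi$.
   - If it reports $s$, subtract $\alpha$ from the value of the rule selected at $s$.

### 4.4 Discussion of AllLeaves

The promise places no restriction on the transitions. Take any MDP dynamics, any tree, and any $f$ constant on its leaves with $\|f\|\le1/2$. The rewards $R(s,a)=f(s)-\gamma\,\mathbb Ef(s')$ give $T_f=f$, so the tree is $0$-uniform. The coefficients in [11, 12] can therefore be exponentially large, and the Block MDP assumption of [13] can fail.

Several ingredients are borrowed. Sweep relies on generalization that does not enlarge maximum-norm error, as in [6, 14]. Equation 2 is a sampled form of the opening operation of mathematical morphology [15]. Its analysis through pairwise intersections parallels the use in [11] of the common refinement of two candidate partitions. Vote uses a version of the specialists update [16], with corrections collected on the learner's own trajectories as in [17]. Descend adapts the optimism of real-time dynamic programming and Delayed Q-learning [18, 19] to overlapping regions. That optimism saves a factor of $H$ for a known partition was shown in [8].

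## 5 Proof of Convergence

### 5.1 Assumptions

We assume that an $\varepsilon$-uniform tree of resolution at most $K$ exists. The symbols $\bar s$, $\bar V$, $\bar Q$ and $\bar\pi$ refer to that tree, which the algorithm never sees.

**Theorem 1.** *(a) Every optimal abstract policy has loss at most $2\varepsilon H$ at every state.*

*Moreover, each of the following holds with probability at least $1-\delta$.*

*(b) Sweep returns a policy with loss at most $4\varepsilon H^3+\eta$ at every state.*

*(c) Vote returns a policy with expected loss at most $4\varepsilon H^2+\eta$ under $\mu$.*

*(d) Descend returns a policy with expected loss at most $2\varepsilon H+\eta$ under $\mu$.*

*Up to factors polynomial in $H$, $1/\eta$ and $\log(KMA/\delta)$, Sweep and Vote make at most $AK^2$ queries, and Descend makes at most $A(M+1)^{\log_2K}$.*

Part (a) with $\varepsilon=0$ is [4, Theorem 1]. Part (b) with $\varepsilon=0$ reaches the same conclusion from finitely many samples and without the tree. Indeed, if $\eta$ is smaller than every positive gap $V^*(s)-Q_{V^*}(s,\bar a)$, then each selected action has gap zero, so the policy is exactly optimal.

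The query counts follow from Table 2. For the losses, Lemmas 1 and 2 turn uniformity into a one-step condition and prove (a). Lemma 3 deals with sampling error. Lemmas 4–6 analyze Sweep. Lemma 7 shows what a call to Check establishes, and Lemmas 8 and 9 apply it to Vote and Descend.

### 5.2 The Abstract Policy

**Lemma 1.** *Let $c\ge0$. If $BW\le W+c$, then $V^*\le W+cH$. If $Q_W(s,\pi(s))\ge W(s)-c$ for all $s$, then $V^\pi\ge W-cH$.*

This is standard [1]. Let $g=\max(0,\max_s(V^*-W)(s))$. Then $V^*-W\le BV^*-BW+c\le\beta g+c$, so $g\le cH$. The second claim follows in the same way, using $W-V^\pi$. *q.e.d.*

Write $\Delta(s,\bar a)=\bar V(s)-\bar Q(\bar s,\bar a)$. This is nonnegative, is constant on leaves, and vanishes when $\bar a=\bar\pi(s)$. Write $p(s,\bar a)=\sum_{s'\in\bar s}D_{s,\bar a}(s')$, so that $1/H\le1-p\le1$.

**Lemma 2.** *For all $s$ and $\bar a$,*

$$\bar V(s)-\Delta(s,\bar a)-\varepsilon\ \le\ Q_{\bar V}(s,\bar a)\ \le\ \bar V(s)-\Delta(s,\bar a)/H+\varepsilon.\tag{3}$$

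*Consequently $\|B\bar V-\bar V\|\le\varepsilon$, $V^*\le\bar V+\varepsilon H$, and part (a) holds.*

Fix $\bar a$ and omit it from the notation. Equation 1 gives

$$Q_{\bar V}(s)=\tilde T(s)+\sum_{s'\in\bar s}D_s(s')\bigl(\bar V(s)-\tilde T(s')\bigr).$$

Rearranging,

$$Q_{\bar V}(s)-\bar V(s)+(1-p)\Delta=(1-p)\bigl(\tilde T(s)-\bar Q(\bar s)\bigr)+\sum_{s'\in\bar s}D_s(s')\bigl(\tilde T(s)-\tilde T(s')\bigr).$$

The right side is a convex combination of numbers in $[-\varepsilon,\varepsilon]$, which proves (3). In particular $B\bar V\le\bar V+\varepsilon$ and

$$Q_{\bar V}(s,\bar\pi(s))\ge\bar V(s)-\varepsilon.\tag{4}$$

Lemma 1 now gives $V^*\le\bar V+\varepsilon H$ and $V^{\bar\pi}\ge\bar V-\varepsilon H$. *q.e.d.*

### 5.3 Sampling

Every function $W$ passed to an estimate has $\|W\|\le H$. In Sweep and Vote this follows from clipping. In Descend, a reported state has $W(s)>\hat Q_W(s,\pi(s))+2\alpha\ge-H+2\alpha$, so no value is lowered below $-H$.

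For a call Check$(\pi,W,\sigma)$, put

$$v(s)=W(s)-\sigma-Q_W(s,\pi(s)).$$

Call a trajectory *bad* if it visits a state with $v>3\alpha$.

**Lemma 3.** *With probability at least $1-\delta$, all of the following hold.*

1. *$X$, if drawn, meets every nonempty intersection of two cubes of $\mathcal C$.*
2. *Every estimate $\hat Q_W$ is within $\alpha$ of $Q_W$.*
3. *Every call to Check in which bad trajectories have probability at least $\alpha$ samples a bad trajectory.*

A nonempty intersection of two cubes has index at most $K^2$. So the first event fails with probability at most $|\mathcal C|^2e^{-N_x/K^2}\le\delta/4$.

The samples in an estimate lie in $[-2H,2H]$, and clipping does not increase the error. Conditionally on the past, Hoeffding's inequality bounds the failure probability of an estimate by $2e^{-N_t\alpha^2/(8H^2)}\le\delta/(4E)$.

Conditionally on the past, a call to Check violates the third event with probability at most $(1-\alpha)^J\le\delta/(4L)$. A union bound finishes the proof. *q.e.d.*

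For the rest of this section we assume these events.

### 5.4 All Start States

**Lemma 4.** *For every $y$ and $s$, $\ \min_{X\cap\bar s}y\le\operatorname{Ext}y\,(s)\le\max_{X\cap\bar s}y$.*

For the lower bound, take $C=\bar s$ in (2). For the upper bound, let $C\in\mathcal C$ contain $s$. Then $C\cap\bar s$ is nonempty, so it contains some $x\in X$. Hence $\min_{X\cap C}y\le y(x)\le\max_{X\cap\bar s}y$. *q.e.d.*

**Lemma 5.** *The function $V$ returned by Sweep satisfies $\|V-\bar V\|\le\kappa$.*

Let $e_k=\|V_k-\bar V\|$. For $x\in X$,

$$|y_k(x)-\bar V(x)|\le\alpha+\|BV_k-B\bar V\|+\|B\bar V-\bar V\|\le\alpha+\beta e_k+\varepsilon.$$

Since $\bar V$ is constant on leaves, Lemma 4 gives $e_{k+1}\le\beta e_k+\varepsilon+\alpha$. As $e_0\le H$, we obtain $e_N\le\beta^NH+(\varepsilon+\alpha)H\le\kappa$. *q.e.d.*

We will use twice the identity

$$\varepsilon+2\alpha+\beta\kappa=\kappa.\tag{5}$$

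**Lemma 6.** *Part (b) holds.*

Fix $s$ and let $\bar a=\pi(s)$. Each estimate in step 3 of Sweep is within $\alpha+\beta\kappa$ of the corresponding value of $Q_{\bar V}$. Apply (3) and (4) at the points of $X\cap\bar s$, and then Lemma 4 and (5). This gives

$$\bar V(s)-\kappa\le q_{\bar\pi(s)}(s)\le q_{\bar a}(s)\le\bar V(s)-\Delta(s,\bar a)/H+\kappa.$$

Thus $\Delta(s,\bar a)\le2\kappa H$, and (3) yields $Q_{\bar V}(s,\pi(s))\ge\bar V(s)-2\kappa H-\varepsilon$. By Lemmas 1 and 2, the loss is at most

$$2\varepsilon H+2\kappa H^2\le4\varepsilon H^3+4\alpha H^3\le 4\varepsilon H^3+\eta.$$

*q.e.d.*

### 5.5 A Given Start Distribution

**Lemma 7.** *Let $\sigma\ge0$. If Check$(\pi,W,\sigma)$ reports $s$, then $v(s)>\alpha$. If it accepts, then $\mathbb E_\mu[W-V^\pi]\le(\sigma+7\alpha)H$.*

The first claim follows from the accuracy of the estimates. For the same reason, a bad trajectory forces a report. So if Check accepts, bad trajectories have probability less than $\alpha$.

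Let $g=W-V^\pi$. Then $\|g\|\le2H$ and

$$g(s)=\sigma+v(s)+\sum_{s'}D_{s,\pi(s)}(s')g(s').$$

Follow $\pi$ from $s_0\sim\mu$. Let $\tau_i$ be the time at which $s_i$ is reached, so that $\mathbb E\gamma^{\tau_i}\le\beta^i$. Let $I$ be the first $i<N$ with $v(s_i)>3\alpha$, or $N$ if there is none. Unrolling up to this bounded stopping time,

$$\mathbb Eg(s_0)=\mathbb E\Bigl[\sum_{i<I}\gamma^{\tau_i}(\sigma+v(s_i))+\gamma^{\tau_I}g(s_I)\Bigr]\le(\sigma+3\alpha)H+2H\bigl(\Pr[I<N]+\beta^N\bigr).$$

The last term is at most $4\alpha H$. *q.e.d.*

Call the rules $(\bar s,\bar\pi(s))$ the *true* rules. There are at most $K$ of them, and exactly one applies at each state.

**Lemma 8.** *Part (c) holds.*

By (4), Lemma 5 and (5),

$$Q_V(s,\bar\pi(s))\ge\bar V(s)-\varepsilon-\beta\kappa\ge V(s)-2\kappa.$$

Hence $v(s)\le0$ wherever $\pi(s)=\bar\pi(s)$, and every reported state has $\pi(s)\ne\bar\pi(s)$. No true rule ever loses weight, and each report multiplies the weight of one true rule by $1+1/A$.

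Suppose the rules applying at a reported state have total weight $w$. The update removes at least $w/A$ and adds at most $w/A$. So the total weight never exceeds its initial value $A|\mathcal C|$. Since $\ln(1+1/A)\ge1/(2A)$, each true rule is multiplied at most $2A\ln(A|\mathcal C|)$ times. There are therefore fewer than $L$ reports, and some call accepts.

By Lemmas 2, 5 and 7, the expected loss is at most

$$\varepsilon H+\kappa+(2\kappa+7\alpha)H\le4\varepsilon H^2+13\alpha H^2\le4\varepsilon H^2+\eta.$$

*q.e.d.*

**Lemma 9.** *Part (d) holds.*

All values stay in $[-H,H]$, so each rule is lowered at most $2H/\alpha$ times. Hence there are fewer than $L$ reports, and some call accepts.

We claim that the true rule of each leaf $\bar s$ always has value at least $\bar V(s)-\varepsilon H$. This holds initially, and while it holds, $W\ge\bar V-\varepsilon H$ everywhere. Suppose a true rule is lowered at a reported state $s$. By Lemma 7 and (4), its new value is

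$$W(s)-\alpha>Q_W(s,\bar\pi(s))\ge Q_{\bar V}(s,\bar\pi(s))-\beta\varepsilon H\ge\bar V(s)-\varepsilon H.$$

This proves the claim. At acceptance, Lemma 2 gives $W\ge V^*-2\varepsilon H$. Lemma 7 then bounds the expected loss by $2\varepsilon H+7\alpha H\le2\varepsilon H+\eta$. *q.e.d.*

This completes the proof of Theorem 1.

## 6 Worst-Case Results

We now give three domains showing that the differences between the parts of Theorem 1 are unavoidable. All are deterministic MDPs with actions $\{0,1\}$ and $\gamma=1-1/H$. The abstract actions are the two constant policies.

An algorithm may be randomized, may know the family of MDPs, and may use unlimited computation. It must return a possibly stochastic policy. We say a family *forces loss $\Lambda$ against $q$ queries* if every algorithm making at most $q$ queries incurs loss at least $\Lambda$, with probability at least $3/8$, on some member.

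**Theorem 2.** *There are families of MDPs, each member having an $\varepsilon$-uniform tree of resolution at most $K$, with the following properties.*

*(a) Let $H\ge2$, $0<\varepsilon\le4/H^2$ and $n\ge8+\log_2(H^2/\varepsilon)$. A family with $n$ binary dimensions and $K=32$ forces loss $\varepsilon H^3/32$, at the policy's worst state, against $|\mathcal S|/128$ queries.*

*(b) Let $d,r\ge1$ be integers, $\ell=dr$, $H\ge2(\ell+1)$ and $0<\varepsilon\le4/H$. A family with $K=(\ell+2)2^{d+1}$ and $M=O(d2^r+\log(H/\varepsilon))$ forces loss $\varepsilon H^2/(16(\ell+1))$, at a known start state, against $2^{\ell-1}-1$ queries.*

*(c) Let $\theta<2$ and $0<\varepsilon\le1$, and let $\ell$ be sufficiently large. A family with $K=4$, $H=\ell^2$ and $M=O(\ell)$ forces loss $\theta\varepsilon H$, at a known start state, against $2^{\ell-2}$ queries. On some member, every optimal abstract policy also loses at least $\theta\varepsilon H$.*

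Each domain hides a *special* MDP among copies of a *host* MDP with the same states. We add $m$ binary *padding* dimensions, which no action changes and the tree never tests. One setting of the padding runs the special MDP, and all other settings run the host.

**Lemma 10.** *Fix a tree and let $f$ be the abstract value function of the host. Suppose that, for each leaf and action, the values of $T_f$ in the host and in the special MDP lie in one interval of length $\varepsilon'$. Then the tree is $(\varepsilon'+4H^22^{-m})$-uniform in the padded MDP.*

In the padded MDP, $T_f$ is computed separately in each copy. The special copy forms a fraction $2^{-m}$ of each leaf and $\|T_f\|\le H$, so $\|\Gamma f-f\|\le2H2^{-m}$. By contraction, $\|\bar V-f\|\le2H^22^{-m}$. The same bound then holds for $\|\tilde T-T_f\|$. *q.e.d.*

In the first two domains we put $\lambda=\varepsilon/4$ and take $2^m\ge8H^2/\varepsilon$. It then suffices to verify the hypothesis of Lemma 10 with $\varepsilon'=2\lambda$.

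### 6.1 The Two Trees Domain

Here one host has two uniform trees that disagree about which action is best.

A host state consists of bits $b_0,b_1$, a parking bit $k$, a clock bit $c$, and a sign $x\in\{\pm1\}$. We take $m=n-5$. Action $a$ has the following effect.

- If $k=1$, it flips $c$ and earns $\lambda x$.
- If $k=0$ and $b_{1-a}=0$, it sets $b_a=1$ and earns $-\gamma^2\lambda H$.
- If $k=0$ and $b_{1-a}=1$, it sets $k=1$ and earns $0$.

For $z\in\{0,1\}$, tree $z$ first tests $k$, $c$ and $b_z$. If $k=1$ and $b_z=0$, it stops. Otherwise it tests $x$, and stops if $k=0$, $b_z=0$ and $x=+1$. In all remaining cases it tests $b_{1-z}$, reaching a single host state. The resolution is 32.

We compute the host's abstract values $f$ for tree $z$.

- A state with $k=1$ and $b_z=1$ has $f=\lambda Hx$.
- A leaf with $k=1$ and $b_z=0$ mixes the two signs. It has $f=0$ and $T_f=\lambda x$, which varies by $2\lambda$.
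- Consider a state with $k=0$, $x=+1$, $b_z=1$ and $b_{1-z}=0$. Action $z$ loops with negative reward, and action $1-z$ parks. So $f=\gamma\lambda H$.
- Consider a leaf with $k=0$, $x=+1$ and $b_z=0$, which has two states. Action $1-z$ never leaves it, so $T_f=-\gamma^2\lambda H^2$ at both. Action $z$ has $T_f=-\gamma^2\lambda H+\gamma\cdot\gamma\lambda H=0$ when $b_{1-z}=0$. When $b_{1-z}=1$ it parks in a leaf of value $0$, so again $T_f=0$. Thus $f=0$.

The other leaves are single states and have no variation.

Special MDP $z$ differs from the host only at the two states with $k=b_0=b_1=0$ and $x=+1$. There both actions just flip $c$. Action $z$ earns $0$, and action $1-z$ earns $-\gamma^2\lambda H^2\ge-1$. These steps enter another leaf of value $0$, so $T_f$ is the same as in the host. No other state leads to these two. Lemma 10 therefore applies to tree $z$.

The family ranges over $z$ and the special setting of the padding. At the two altered states, $V^*=0$ for both values of $z$. For each action, the rewards under $z=0$ and $z=1$ sum to $-\gamma^2\lambda H^2$. So the two losses of any one policy sum to $\gamma^2\lambda H^3$. Since $\gamma\ge1/2$, one of them is at least $\varepsilon H^3/32$.

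Fix the algorithm's random choices and run it on the MDP in which every copy is the host. With $|\mathcal S|/128=2^m/4$ queries, it leaves at least three quarters of the padding settings untouched. If the special setting is one of these, the run and its output are unchanged for both values of $z$. The output therefore has the stated loss on at least $3/8$ of the family. Averaging over the random choices proves (a). *q.e.d.*

### 6.2 The Repeated Lock Domain

A combination lock is a standard source of lower bounds [20, 21]. The difficulty here is to make a lock with $2^{dr}$ combinations uniform for a tree that tests only $d+2$ dimensions. We do this by letting a host state describe a *set* of combinations.

A host state has a phase $h\in\{0,\dots,\ell+1\}$, a sign $x\in\{\pm1\}$, and a bit $b_{j,w}$ for every block $j\in\{1,\dots,d\}$ and word $w\in\{0,1\}^r$. We take $m=\lceil\log_2(8H^2/\varepsilon)\rceil$.

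Every host step earns $\lambda x$. If $h<\ell$, write $h=(j-1)r+i-1$ with $1\le i\le r$. Action $a$ then clears each $b_{j,w}$ with $w_i\ne a$, and increments $h$. Phases $\ell$ and $\ell+1$ lead to each other, with no other change.

The family is indexed by a secret $z=(z_1,\dots,z_d)$ with $z_j\in\{0,1\}^r$. The host does not depend on $z$. Call a state *live* if $b_{j,z_j}=1$ for every $j$, and *dead* otherwise. Dead states stay dead. At a live state with $h<\ell$, the action equal to the next bit of $z$ keeps the state live, and the other action makes it dead.

The tree tests $h$, then the $d$ bits $b_{j,z_j}$, and then tests $x$ only if the state is live. Its resolution is $(\ell+2)2^{d+1}$. Every step changes $h$, so $T_f=Q_f$. Substitution into $\Gamma f=f$ shows that the host's abstract values are

$$f=\begin{cases}0&\text{dead},\\ \lambda H&\text{live},\ x=+1,\\ -\lambda&\text{live},\ x=-1,\ h<\ell,\\ -\lambda H&\text{live},\ x=-1,\ h\ge\ell.\end{cases}$$

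For each action, $T_f$ is constant on each live leaf. On dead leaves it equals $\lambda x$, which varies by $2\lambda$.

Let $s_0$ have $h=0$, $x=+1$ and every $b_{j,w}$ set. Call a state *final* if $h=\ell$, $x=+1$, and exactly one bit is set in each block. The $2^\ell$ action sequences of length $\ell$ lead from $s_0$ to the $2^\ell$ final states. Only the sequence $z$ leads to a live one.

The special MDP, placed at padding zero, differs from the host only at final states. There both actions return to $s_0$. They earn $\lambda$ at the live final state, and $\lambda-\gamma\lambda H\ge-1$ at the others. Since $f(s_0)=\lambda H$, the resulting values of $T_f$ are $\lambda H$ and $\lambda$ respectively, exactly as in the host. Lemma 10 applies.

Starting from $s_0$, the agent plays rounds of $\ell+1$ steps. In the last step of a round it pays a penalty $\gamma\lambda H$, unless it has entered $z$. We have $\gamma^{\ell+1}\ge1-(\ell+1)/H\ge1/2$. So a policy that enters $z$ with probability at most $1/2$ per round loses at least

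$$\frac12\cdot\frac{\gamma^{\ell+1}\lambda H}{1-\gamma^{\ell+1}}\ \ge\ \frac{\lambda H^2}{4(\ell+1)}\ =\ \frac{\varepsilon H^2}{16(\ell+1)}.$$

Fix the algorithm's random choices and run it on the MDP in which all final states are penalized. It queries at most $2^{\ell-1}-1$ final states. For every other secret, the run is unchanged. The output policy enters at most one sequence with probability above $1/2$. So it has the stated loss for at least half of the secrets. Averaging proves (b). *q.e.d.*

### 6.3 The Single Lock Domain

A state has a clock bit $c$, an outcome bit $g$, a phase $h\in\{0,\dots,\ell\}$, and bits $w_1,\dots,w_\ell$. Take $m=\ell$ and $\lambda=\varepsilon-4H^22^{-\ell}$, which is positive for large $\ell$. The tree tests $c$ and $g$. The host only flips $c$ and earns nothing, so $f=0$.

The special MDP, placed at padding zero, has a secret $z\in\{0,1\}^\ell$. Every step flips $c$. While $h<\ell$, action $a$ sets $w_{h+1}=a$, increments $h$, and earns $0$. The step that reaches $h=\ell$ also sets $g=\mathbf 1\{w=z\}$. At $h=\ell$ only the clock changes, and the reward is $\lambda$ if $g=1$ and $-\lambda$ if $g=0$.

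On each leaf, $T_f$ lies in $[0,\lambda]$ or in $[-\lambda,0]$. By Lemma 10 the tree is $\varepsilon$-uniform. From the all-zero state, a policy that writes $z$ with probability $\rho$ loses $2(1-\rho)\gamma^\ell\lambda H$.

Fix the algorithm's random choices and run it on the MDP in which the last write always sets $g=0$. Each query tests at most one secret. The output policy writes at most $2^{\ell-2}$ words with probability above $2^{2-\ell}$. So for at least half of the secrets, the run is unchanged and the loss is at least

$$2(1-2^{2-\ell})\gamma^\ell\lambda H=(2-o(1))\,\varepsilon H\qquad(\ell\to\infty).$$

Averaging gives the first claim of (c). Finally, a deterministic policy that is constant on leaves writes one of only four words. For any other secret it has $\rho=0$, which gives the second claim. *q.e.d.*

### 6.4 Discussion

Theorem 2(a) shows that the assumptions of [4] hide a real cost once $\varepsilon>0$. The ideal tree loses at most $2\varepsilon H$ at every state. An algorithm that does not query a constant fraction of the state space can be forced to lose a factor of order $H^2$ more. This holds even if it knows that one of two trees of depth five is the right one.

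To compare Theorem 2(b) with Theorem 1, take $r=d\ge7$, $H=2^d$ and $\varepsilon=\eta=1/H$. Then $K$ and $M$ are both $2^{\Theta(d)}$. Avoiding a loss of order $\varepsilon H^2/\log^2H$ takes $2^{d^2-1}=M^{\Omega(\log K)}$ queries. Thus no algorithm with a polynomial query bound guarantees $O(\varepsilon H^{2-\zeta})+\eta$ for any constant $\zeta>0$. The exponent $\log K$ in the cost of Descend is also optimal up to a constant factor.

Some gaps remain. The lower bound for Vote is tight only up to logarithmic factors. We do not know whether the factor $K^2$ is necessary, and we have not optimized the powers of $H$ in the query counts. As written, all three modes enumerate $\mathcal C$, so their running time contains a factor $M^{O(\log K)}$. They return combinations of rules rather than a single tree.

## 7 Conclusion

We have extended the TTree convergence theorem to trajectory values that are only nearly constant, and replaced its splitting oracle with an algorithm that has explicit sample bounds. An unknown $\varepsilon$-uniform tree supports a loss of order $\varepsilon H^3$ at all start states, and of order $\varepsilon H^2$ from a given start distribution. At quasi-polynomial cost the latter improves to $2\varepsilon H$, the guarantee of the tree's own policy. The three domains show that these powers of $H$, and the constant 2, cannot be improved at comparable cost.

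## References

1. Puterman, M.L.: Markov Decision Processes: Discrete Stochastic Dynamic Programming. Wiley (1994)
2. Chapman, D., Kaelbling, L.P.: Input generalization in delayed reinforcement learning: An algorithm and performance comparisons. In: IJCAI (1991)
3. Uther, W.T.B., Veloso, M.M.: Tree based discretization for continuous state space reinforcement learning. In: AAAI (1998)
4. Uther, W.T.B., Veloso, M.M.: TTree: Tree-based state generalization with temporally abstract actions. In: Adaptive Agents and Multi-Agent Systems. Springer (2003)
5. Guan, Y., Maity, D., Tsiotras, P.: Performance-driven environment abstraction with multi-timescale learning. arXiv:2606.17377 (2026)
6. Tsitsiklis, J.N., Van Roy, B.: Feature-based methods for large scale dynamic programming. *Machine Learning* **22** (1996) 59–94
7. Van Roy, B.: Performance loss bounds for approximate value iteration with state aggregation. *Mathematics of Operations Research* **31** (2006) 234–244
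8. Dong, S., Van Roy, B., Zhou, Z.: Provably efficient reinforcement learning with aggregated states. arXiv:1912.06366 (2019)
9. Abel, D., Hershkowitz, D.E., Littman, M.L.: Near optimal behavior via approximate state abstraction. In: ICML (2016)
10. Abel, D., Umbanhowar, N., Khetarpal, K., Arumugam, D., Precup, D., Littman, M.L.: Value preserving state-action abstractions. In: AISTATS (2020)
11. Xie, T., Jiang, N.: Batch value-function approximation with only realizability. In: ICML (2021)
12. Mhammedi, Z., Foster, D.J., Rakhlin, A.: The power of resets in online reinforcement learning. arXiv:2404.15417 (2024)
13. Golowich, N., Moitra, A., Rohatgi, D.: Exploring and learning in sparse linear MDPs without computationally intractable oracles. arXiv:2309.09457 (2023)
14. Gordon, G.J.: Stable function approximation in dynamic programming. In: ICML (1995)
15. Serra, J.: Image Analysis and Mathematical Morphology. Academic Press (1982)
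16. Freund, Y., Schapire, R.E., Singer, Y., Warmuth, M.K.: Using and combining predictors that specialize. In: STOC (1997)
17. Ross, S., Gordon, G.J., Bagnell, J.A.: A reduction of imitation learning and structured prediction to no-regret online learning. In: AISTATS (2011)
18. Barto, A.G., Bradtke, S.J., Singh, S.P.: Learning to act using real-time dynamic programming. *Artificial Intelligence* **72** (1995) 81–138
19. Strehl, A.L., Li, L., Wiewiora, E., Langford, J., Littman, M.L.: PAC model-free reinforcement learning. In: ICML (2006)
20. Kearns, M., Mansour, Y., Ng, A.Y.: A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning* **49** (2002) 193–208
21. Du, S.S., Kakade, S.M., Wang, R., Yang, L.F.: Is a good representation sufficient for sample efficient reinforcement learning? In: ICLR (2020)
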